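\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\title{The sequencing depth needed to estimate isoform expression under a shared read bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Read biases distort the isoform abundances estimated from RNA-Seq. Jiang and Salzman gave each read category its own bias parameter, and proved consistency of a penalized likelihood method for one isoform and nonnegative bias. The conclusion can be extended to many genes with several isoforms by combining libraries that share the bias. This paper determines the worst-case cost of that extension in sequencing depth. We assume Poisson counts, a bounded shared bias, and independent abundances in $(0,1]$ with densities at most $1/\rho$. Consider genes that have a $0/1$ sampling matrix with at most $J$ read categories and are identifiable from two libraries, and fix an integer $\ell\ge1$. With $5\ell J^{1/\ell}$ libraries, depth $O(\rho^{-2\ell})$ suffices as $\rho\to0$. With any number of libraries between $2$ and $(J/5)^{1/\ell}$, there is such a gene for which every estimator needs depth $\Omega(\rho^{-2\ell-2})$. The upper bound is attained by the global maximizer of the penalized likelihood with a constant tuning parameter. Tuning by the square root of the largest count doubles both exponents.
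\end{abstract}

\section{Introduction}

Most human genes are spliced into several isoforms, in proportions that change from tissue to tissue \citep{Wang2008}. RNA-Seq measures these proportions indirectly, since one read may be compatible with many isoforms. The abundances are recovered from a model for the rate at which each isoform produces each kind of read \citep{Salzman2011}.

Library preparation and mapping perturb these rates in ways that are hard to predict \citep{Hansen2010,Roberts2011}. \citet{JS2013} therefore attached a free, L1-penalized bias parameter to each read category. Their Proposition 2.6 gives consistency for one isoform when the biases are nonnegative and at least one is zero. It needs no sparsity. For two or more isoforms, a single library cannot support such a result. A natural remedy is to learn the bias from several libraries, and multi-sample methods of this kind are in use \citep{Suo2014,Deng2020}.

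In signal processing the same bilinear problem is called blind gain calibration \citep{Balzano2007}. \citet{Li2016} found how many samples give uniqueness when the known matrix is generic, and asked when the problem can be solved stably. \citet{Ling2018} and \citet{Li2019} proved stability for Gaussian matrices, with sample sizes within logarithmic factors of those for uniqueness. The sampling matrix of a gene is neither generic nor random. For a fixed matrix, uniqueness follows from a theorem of \citet{Lovasz1977}, as we recall in Section~\ref{s:ident}, but that theorem gives no error bound.

This paper shows that, for a fixed gene, identifiability and accurate estimation can be far apart. We construct genes that two libraries identify, but for which the number of libraries must be a positive power of the number of read categories before any estimator works at polynomial depth. This happens when the minor isoforms are only polynomially rare. We also prove an upper bound for every gene that is identifiable from some number of libraries, and it shows that the trade-off in the construction is essentially the worst possible. Finally, we show that the tuning parameter used by Jiang and Salzman can square the depth required.

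\section{A trade-off between libraries and depth}

\subsection{The Model}

A gene has $I$ isoforms and $J\ge2$ read categories. Its sampling rate matrix is $NC$, where $N$ is the sequencing depth and $C$ is a known nonnegative $I\times J$ matrix with rank $I$ and no zero column. We call the gene \emph{binary} if all entries of $C$ are $0$ or $1$, which corresponds to uniform sampling with categories of equal size. Let $\kappa\ge1$ be the least number such that every nonzero minor of $C$ has absolute value in $[1/\kappa,\kappa]$.

There are $S$ libraries, with abundance vectors $\Theta=(\theta_1,\dots,\theta_S)$ and a common bias vector $b$. Given the parameters, the counts are independent, with
\begin{equation}\label{model}
n_{sj}\sim\text{Poisson}(N\mu_{sj}),\qquad \mu_{sj}=e^{b_j}v_{sj},\qquad v_s=C^T\theta_s .
\end{equation}
A constant can be moved between $b$ and $\ln\Theta$, so we normalize by $\min_jb_j=0$. This is the setting of the consistency result of \citet{JS2013}. Their penalized log-likelihood, with the likelihood summed over libraries, is
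\begin{equation}\label{pl}
f(\Theta,b)=\sum_{s,j}\{n_{sj}\ln(N\mu_{sj})-N\mu_{sj}\}-\lambda\sum_j|b_j| .
\end{equation}
By the \emph{penalized estimator} we mean any global maximizer of (\ref{pl}) over $\Theta\ge0$ and $\min_jb_j=0$. For $\lambda>0$, it is equivalent to maximize over $b\ge0$.

Libraries with identical abundances are no better than one library, so some variation has to be assumed. We use the bounded-density model of smoothed analysis \citep{Beier2006}. Fix $0<\rho\le1$. An estimator is \emph{reliable} at depth $N$ if
\[
P\Big(\max_{s,i}|\hat\theta_{si}-\theta_{si}|\le\tfrac1{10}\Big)\ge\tfrac34
\]
whenever $b\in[0,1]^J$ is a fixed vector with $\min_jb_j=0$, and the $\theta_{si}$ are independent random variables in $(0,1]$ with densities at most $1/\rho$. For instance, a minor isoform may have abundance uniform on $[\rho,2\rho]$.

Let $N^*(C,S,\rho)$ be the infimum of the depths at which a reliable estimator exists. It is nonincreasing in $S$, because libraries can be ignored.

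\subsection{Identifiability}\label{s:ident}

For a set $T$ of categories, let $r(T)$ be the rank of the corresponding columns of $C$. For a partition $\cP$ of the categories, define
\[
e(\cP)=\sum_{T\in\cP}r(T)-I\ge0,\qquad\text{and let}\qquad
\sigma=\max_{|\cP|\ge2}\frac{|\cP|-1}{e(\cP)} .
\]
We set $\sigma=\infty$ if a denominator vanishes. Otherwise $\sigma\le J-1$.

\begin{proposition}\label{p:ident}
For almost every positive $\Theta$ and every $b$, the distribution (\ref{model}) determines $(\Theta,b)$ if and only if $S\ge\sigma$.
\end{proposition}

This is a special case of the generic hyperplane theorem of \citet{Lovasz1977} and is not claimed as new. For graphs it is the parallel redrawing theorem \citep{Whiteley1996}. The partition into singletons gives $\sigma\ge(J-1)/(J-I)$, the threshold of \citet{Li2016}. In particular, one library suffices only if $I=1$.

\subsection{Statistical Properties}

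The main result is a lower bound for all estimators.

\begin{proposition}\label{p:lower}
For all integers $S\ge2$ and $\ell\ge1$, there is a binary gene with
\[
J=1+4\sum_{h=0}^{\ell}(S-1)^h,\qquad\sigma=2,\qquad\kappa\le J,
\]
such that, for every $\rho\le J^{-10}$,
\[
N^*(C,S,\rho)\ge(800J^2\rho)^{-2\ell-2}.
\]
The bound remains true if the libraries are known to be identically distributed and all but three of the $b_j$ are known to be at most $J^{10}\rho$.
\end{proposition}

The gene is described in Example~\ref{ex:tree}. The next result limits how bad any gene can be.

\begin{proposition}\label{p:upper}
There is an absolute constant $c_0$ with the following property. Let $\sigma<\infty$, and suppose that either
\begin{enumerate}
\item[(i)] $\ell\in\{1,\dots,J\}$ and $S=\ell\lceil(\sigma+2)J^{1/\ell}\rceil$, or
\item[(ii)] the gene is binary, $\ell=J$ and $S=\lceil\sigma\rceil$.
\end{enumerate}
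Put $N_0=(J\kappa)^{c_0\ell}\rho^{-2\ell}$. The penalized estimator with $\lambda=1$ is reliable at every depth $N\ge N_0$. With $\lambda=(\max_{s,j}n_{sj})^{1/2}$, it is reliable at every depth $N\ge N_0^2$.
\end{proposition}

To compare the bounds, let $N_J^*(S,\rho)$ be the largest value of $N^*(C,S,\rho)$ over binary genes with at most $J$ categories, $\sigma\le2$ and $\kappa\le J$.

\begin{proposition}\label{p:sharp}
Let $\rho\le J^{-10}$. For every integer $\ell\ge1$,
\begin{align*}
N_J^*(S,\rho)&\ge(800J^2)^{-2\ell-2}\rho^{-2\ell-2}&&\text{if }2\le S\le(J/5)^{1/\ell},\\
N_J^*(S,\rho)&\le J^{2c_0\ell}\rho^{-2\ell}&&\text{if }S\ge5\ell J^{1/\ell}.
\end{align*}
Moreover, for all sufficiently large $J$, up to absolute constant factors,
\[
\frac{\ln N_J^*(S,\rho)}{\ln(1/\rho)}\asymp
\begin{cases}
J,&S=2,\\
\ln J/\ln S,&(\ln J)^2\le S\le J/5.
\end{cases}
\]
The lower bound of order $\ln J/\ln S$ holds for all $2\le S\le J/5$.
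\end{proposition}

Thus the worst-case exponent of $1/\rho$ falls in steps. For fixed $\ell$, it passes from $2\ell+2$ to $2\ell$ when the number of libraries is of order $J^{1/\ell}$. At $\rho=J^{-10}$, a depth polynomial in $J$ suffices for the whole class if and only if $S\ge J^{\Omega(1)}$, although two libraries identify every gene in the class.

\citet{JS2013} chose the square root of the largest count for $\lambda$, and asked how other choices behave. The squaring of $N_0$ in Proposition~\ref{p:upper} is a real cost of their choice, even when the bias is exactly sparse.

\begin{proposition}\label{p:tuning}
Take $S$, $\ell$, $\rho$ and the gene of Proposition~\ref{p:lower}, and let $\lambda=(\max_{s,j}n_{sj})^{1/2}$. The penalized estimator is not reliable at any depth
\[
J^{20}\le N\le(800J^2\rho)^{-4\ell-4}.
\]
It fails with probability at least $0.98$ for a bias vector with three nonzero entries.
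\end{proposition}

\section{Examples}

\begin{example}
Let $I=S=1$ and $C=(1,\dots,1)$, the case analyzed by Jiang and Salzman. Then $\sigma=1$. By Chebyshev's inequality, $\min_jn_{1j}/N$ is reliable once $N\ge1100J$, whatever the value of $\rho$.
\end{example}

\begin{example}\label{ex:tree}
Take a tree with root $o$ and height $\ell$, in which every node at level $0,\dots,\ell-1$ has $S-1$ children. Let $m$ be the number of nodes. The gene has one hub isoform, and a major and a minor isoform for each node $u$. Write $w$, $x_u$ and $y_u$ for their abundances, viewed as vectors indexed by the libraries.

We specify each category by its unbiased rate. The hub has a private category with rate $w$. Each node $u$ has four categories, with rates
\[
x_u,\qquad y_u,\qquad x_u+y_u,\qquad z_u=w+y_u+\sum_{c\text{ child of }u}x_c .
\]
We call the first three the \emph{block} of $u$. Thus $I=2m+1$ and $J=4m+1$.

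The matrix is realized by a gene with one exon per category. No two isoforms share more than one exon. A read that crosses a junction is therefore specific to one isoform, and collapses into that isoform's private category. Exon lengths can be chosen to make all categories equal in size.
\end{example}

Every isoform in Example~\ref{ex:tree} has reads of its own, so estimation would be easy if $b$ were known. Informally, the difficulty arises as follows when the $y_u$ are of order $\rho$. Double $x_o$ and $y_o$, and halve the bias factors on their block. Only $z_o$ is affected, by an amount of order $\rho$ in each of the $S$ libraries. These $S$ discrepancies can be cancelled exactly by rescaling the $S-1$ child blocks and the bias of $z_o$. That leaves discrepancies of order $\rho^2$ one level down. Repeating the step leaves a signal of order $\rho^{\ell+1}$ at the leaves and no signal elsewhere. Table~\ref{tab} lists some instances.

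\begin{table}[ht]
\centering
\caption{Lower bounds on the order of the depth for Example~\ref{ex:tree} as $\rho\to0$, from Propositions~\ref{p:lower} and~\ref{p:tuning}.\label{tab}}
\begin{tabular}{rrrrcc}
\hline
$S$&$\ell$&$I$&$J$&Any estimator&Square-root tuning\\
\hline
2&1&5&9&$\rho^{-4}$&$\rho^{-8}$\\
2&4&11&21&$\rho^{-10}$&$\rho^{-20}$\\
3&2&15&29&$\rho^{-6}$&$\rho^{-12}$\\
11&2&223&445&$\rho^{-6}$&$\rho^{-12}$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Under a shared bias, libraries beyond the identifiability threshold can reduce the exponent of the required depth, and not only average out noise. In the worst case they continue to do so until their number is comparable to the number of read categories. This differs from the Gaussian case, where stability sets in close to the threshold.

These are worst-case results with crude constants, and they are not recommendations for particular experiments. They assume that the bias is exactly the same in all libraries. Proposition~\ref{p:lower} uses many small nonzero biases, so it does not apply when $b$ is known to be exactly sparse. Propositions~\ref{p:upper} and~\ref{p:tuning} concern the global maximizer of (\ref{pl}). We have not analyzed the alternating algorithm or the two-step refit of \citet{JS2013}.

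Two gaps remain. The library counts in Proposition~\ref{p:sharp} differ by a factor of order $\ell$, and we do not determine the order of the exponent throughout the range $3\le S<(\ln J)^2$. Also, the lower bound has $\sigma=2$, so the dependence on $\sigma$ in Proposition~\ref{p:upper} is not shown to be optimal.

\section*{Appendix}
\setcounter{equation}{0}\setcounter{proposition}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theproposition}{A.\arabic{proposition}}

Unmarked norms are Euclidean or operator norms, and $\circ$ is the entrywise product. Let $V\subset\R^J$ be the row space of $C$, and let $Q$ be the orthogonal projection onto $V^\perp$. Define
\[
B_\Theta d=\big(Q(d\circ v_s)\big)_{s\le S},\qquad
\gamma=\min_{d\perp\one,\ \|d\|=1}\|B_\Theta d\| .
\]
Since $B_\Theta\one=0$, we have $\|B_\Theta d\|\ge\gamma\dist(d,\R\one)$ for all $d$.

Let $D(n,t)=n\ln(n/t)-n+t$, the Kullback--Leibler divergence between the Poisson laws with means $n$ and $t$. The inequality $\ln x\le x-1$ gives
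\begin{equation}\label{dev}
(\sqrt n-\sqrt t)^2\le D(n,t)\le(n-t)^2/t .
\end{equation}
Maximizing (\ref{pl}) is equivalent to minimizing
\[
\Psi(\Theta,b)=\sum_{s,j}D(n_{sj},N\mu_{sj})+\lambda\|b\|_1 .
\]

\begin{proof}[Proof of Proposition~\ref{p:ident}]
A pair $(\Theta',b')$ has the same means as $(\Theta,b)$ exactly when $d=e^{b-b'}$ satisfies $d\circ v_s=v'_s$ for all $s$. The kernel of $B_\Theta$ contains the positive vector $\one$, so identifiability is equivalent to $\dim\ker B_\Theta=1$.

Lov\'asz's theorem states that, for nonzero subspaces $U_1,\dots,U_J$ of a Euclidean space and almost every linear hyperplane $H$,
\[
\dim\sum_j(U_j\cap H)=\min_{\cP}\sum_{T\in\cP}\Big(\dim\sum_{j\in T}U_j-1\Big).
\]
A full proof is in \citet[Sections 5--7]{Raz2019}. As in \citet{Li2016}, take $U_j=C^j\otimes\R^S$, where $C^j$ is column $j$ of $C$, and $H=\Theta^\perp$. An array $\Theta'$ is orthogonal to all the $U_j\cap H$ exactly when $C^T\theta'_s=d\circ v_s$ for some $d$ and all $s$. Such arrays are in linear bijection with $\ker B_\Theta$. Hence
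\[
\dim\ker B_\Theta=SI-\min_{\cP}\sum_{T\in\cP}(Sr(T)-1)=\max_{\cP}\{|\cP|-Se(\cP)\},
\]
which equals $1$ if and only if $S\ge\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
The gene of Proposition~\ref{p:lower} has at most $1+4S^\ell\le5S^\ell$ categories, which gives the first bound. The second follows from case (i) of Proposition~\ref{p:upper}, or from case (ii) if the gene has fewer than $\ell$ categories.

For $J\ge9$ we have $800J^2\rho\le\rho^{2/5}$. If $S=2$, use Proposition~\ref{p:lower} with $\ell=\lfloor(J-5)/4\rfloor$, and case (ii) for the upper bound. For general $S$, use $\ell=\lfloor\ln(J/5)/\ln S\rfloor$ in the lower bound and $\ell=\lceil3\ln J/\ln S\rceil$ in the upper bound. When $S\ge(\ln J)^2$ and $J$ is large, the latter choice satisfies $5\ell J^{1/\ell}\le20S^{5/6}\le S$.
\end{proof}

\subsection*{Proof of the lower bounds}

We use the gene of Example~\ref{ex:tree}, for which $J\ge9$ and $S\le m\le J/4$. Put $\epsilon=800J^2\rho$, so that $\epsilon\le800J^{-8}$.

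\begin{proposition}\label{p:gene}
This gene has $\sigma=2$ and $\kappa\le J$.
\end{proposition}

\begin{proof}
The partition into singletons gives $\sigma\ge4m/2m=2$. For the reverse inequality, take two generic libraries and $d\in\ker B_\Theta$. Subtract a constant so that $d$ vanishes on the hub's private category. The vectors $x_u,y_u\in\R^2$ are linearly independent, so $d$ takes a single value $\delta_u$ on the block of $u$. If $\delta_c=0$ for all children $c$ of $u$, then the value $\delta$ of $d$ on $z_u$ satisfies $\delta z_u=\delta_uy_u$, which forces $\delta=\delta_u=0$. Induction from the leaves gives $d=0$. So $\sigma\le2$ by Proposition~\ref{p:ident}.

Without the hub row, the bipartite graph of nonzero entries of $C$ is a forest. A forest has at most one perfect matching, so every minor avoiding that row is $0$ or $\pm1$. Expansion along the hub row gives $\kappa\le J$.
\end{proof}

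Let $\nu$ be the law under which all abundances are independent, the entries of $w$ and of each $x_u$ are uniform on $[1/4,1/2]$, and the entries of each $y_u$ are uniform on $[\rho,2\rho]$. Almost surely, every internal node $u$ has a unique expansion in $\R^S$,
\[
y_u=\alpha_uw+\sum_{c\text{ child of }u}\beta_cx_c .
\]
Set $a_o=2$, and define from the root downwards
\begin{equation}\label{rec}
g_u=\frac{1+a_u\alpha_u}{1+\alpha_u},\qquad a_c=g_u+(g_u-a_u)\beta_c .
\end{equation}
At the leaves set $g_u=1$.

Define $\Phi(\Theta,b)=(\Theta',b')$ as follows. Keep $w$, and multiply $x_u$ and $y_u$ by $a_u$. Subtract $\ln a_u$ from the biases on the block of $u$, and subtract $\ln g_u$ from the bias on $z_u$.

\begin{proposition}\label{p:map}
There is an event $G_0$ with $\nu(G_0)\ge0.99$ on which $|g_u-1|\le\epsilon$ for all $u$, and $|a_u-1|\le\epsilon^h$ for $u$ at level $h$. On $G_0$, for every $b\in[0,1]^J$, the means $\mu'$ of $\Phi(\Theta,b)$ satisfy $\mu\le2\mu'$ and
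\begin{equation}\label{close}
\sum_{s,j}\frac{(\mu_{sj}-\mu'_{sj})^2}{\mu'_{sj}}\le10^{-7}\epsilon^{2\ell+2}.
\end{equation}
\end{proposition}

\begin{proof}
For an internal node $u$, consider the $S\times S$ matrix whose columns are $w$ and the $x_c$. A unit normal to $S-1$ of its columns has a coordinate of absolute value at least $S^{-1/2}$. The remaining column therefore lies within distance $t$ of their span with probability at most $8t\sqrt S$. Over all $u$ there are at most $2m$ columns to consider.

Let $G_0$ be the event that all these distances exceed $t=1/(1600m\sqrt S)$. Then $\nu(G_0)\ge0.99$, and on $G_0$
\[
|\alpha_u|,\ |\beta_c|\le\|y_u\|/t\le3200mS\rho\le\epsilon/4 .
\]
By (\ref{rec}),
\[
g_u-1=\frac{(a_u-1)\alpha_u}{1+\alpha_u},\qquad g_u-a_u=\frac{1-a_u}{1+\alpha_u}.
\]
Hence $|g_u-1|\le\epsilon|a_u-1|/2$ and $|a_c-1|\le\epsilon|a_u-1|$, which proves the first claim.

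At an internal node,
\[
z'_u=(1+a_u\alpha_u)w+\sum_c(a_c+a_u\beta_c)x_c
=g_u\Big\{(1+\alpha_u)w+\sum_c(1+\beta_c)x_c\Big\}=g_uz_u .
\]
So $\mu'=\mu$ except on the categories $z_u$ of the leaves. There, entrywise, $|z'_u-z_u|\le2\rho\epsilon^\ell$ and $z'_u\ge1/4$. This gives $\mu\le2\mu'$, and the sum in (\ref{close}) is at most
\[
16e\,Sm\rho^2\epsilon^{2\ell}\le eJ^2\rho^2\epsilon^{2\ell}\le10^{-7}\epsilon^{2\ell+2}.\qedhere
\]
\end{proof}

The bias $b'$ depends on $\Theta$, whereas reliability refers to a fixed bias. We handle this by showing that $\Phi$ nearly carries one product prior to another.

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Put $\tau=J^{10}\rho\le1$. Under the prior $\Pi_0$, let $\Theta\sim\nu$. Let the bias be $0$ on the hub's private category, $\ln2$ on the root block, and independently uniform on $[0,\tau]$ elsewhere. The prior $\Pi_1$ is the same, except that $x_o$ and $y_o$ are doubled and the bias on the root block is $0$. Each prior is uniform on a box, and each is a mixture over $b$ of laws allowed in the statement.

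Let $G$ be the event that $G_0$ holds and $\Phi(\Theta,b)$ lies in the box of $\Pi_1$. On $G_0$, a non-root abundance with range $[L,2L]$ moves by at most $2L\epsilon$, and a random bias moves by at most $2\epsilon$. A coordinate can leave its range only if it starts that close to an endpoint. Therefore
\[
\Pi_0(G)\ge0.99-8Sm\epsilon-4J\epsilon/\tau\ge0.98 .
\]

To find the Jacobian, write $(x_u,y_u)=t_u\omega_u$, where $t_u>0$ and $\omega_u$ is a unit vector in $\R^{2S}$. On $G$, the map $\Phi$ fixes $w$ and every $\omega_u$. With these held fixed, $\alpha_u$ and the products $t_c\beta_c$ depend only on $t_u$. By (\ref{rec}),
\[
t'_c=g_ut_c+(g_u-a_u)(t_c\beta_c).
\]
This is an affine function of $t_c$ with slope $g_u>0$, and its coefficients depend only on the radii of the ancestors of $c$. The map on the radii is thus triangular, and for given $\Theta$ the biases are translated. It follows that $\Phi$ is injective on $G$, with Jacobian
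\[
2^{2S}\prod_{c\ne o}a_c^{2S-1}g_{\text{parent}(c)}\ge2^{2S}(1-\epsilon)^{2Sm}\ge0.99\cdot2^{2S}.
\]
The box of $\Pi_1$ has $2^{2S}$ times the volume of the box of $\Pi_0$. Hence every measurable $p\ge0$ satisfies
\begin{equation}\label{change}
\int p\,d\Pi_1\ge0.99\int_Gp(\Phi(\Theta,b))\,d\Pi_0 .
\end{equation}

Now let $N\le\epsilon^{-2\ell-2}$, and let $p(\Theta,b)$ be the probability that a given estimator errs by more than $1/10$. On $G$, the count distributions at $(\Theta,b)$ and $\Phi(\Theta,b)$ are within $0.01$ in total variation, by (\ref{dev}), (\ref{close}) and Pinsker's inequality. The entries of $x_o$ differ by at least $1/4$ between the two. So $p(\Theta,b)+p(\Phi(\Theta,b))\ge0.99$ on $G$, and (\ref{change}) gives
\[
\int p\,d\Pi_0+\int p\,d\Pi_1\ge0.99^2\cdot0.98>\tfrac12 .
\]
One of the integrals exceeds $1/4$. Under either prior $b$ is independent of $\Theta$, so the error probability exceeds $1/4$ for some fixed $b$.
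\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tuning}]
Let $\Theta\sim\nu$, and let $b$ be $\ln2$ on the root block and $0$ elsewhere. Condition on $\Theta\in G_0$. The pair $(\Theta',b')=\Phi(\Theta,b)$ has $|b'_j|\le2\epsilon$ for all $j$. Renormalize it so that $\min_jb'_j=0$. This leaves $\mu'$ unchanged and gives $\|b'\|_1\le4J\epsilon\le0.001$.

Put $Y=\sum_{s,j}(n_{sj}-N\mu'_{sj})^2/(N\mu'_{sj})$. For $J^{20}\le N\le\epsilon^{-4\ell-4}$, Proposition~\ref{p:map} gives
\[
EY\le2SJ+10^{-7}N\epsilon^{2\ell+2}\le2\cdot10^{-7}\sqrt N .
\]
So $Y\le2\cdot10^{-5}\sqrt N$ with probability at least $0.99$. On this event, (\ref{dev}) and $1/2\le\max\mu'_{sj}\le J$ imply $\sqrt N/2\le\lambda\le2\sqrt{JN}$. Consequently
\[
\Psi(\hat\Theta,\hat b)\le\Psi(\Theta',b')\le Y+0.001\lambda\le\lambda/100 .
\]
In particular $\|\hat b\|_1\le0.01$. By (\ref{dev}), for all $s$ and $j$,
\[
\Big|\sqrt{\hat\mu_{sj}}-\sqrt{\mu'_{sj}}\Big|\le2\sqrt{\lambda/(100N)}<10^{-4}.
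\]
Let $x\in[1/4,1/2]$ be an entry of $x_o$. Its private category has $\mu'=2x$, so its estimate is at least $0.99(2x-0.001)>x+0.2$. This happens with probability at least $0.99^2>0.98$.
\end{proof}

\subsection*{Proof of the upper bound}

In this section $\sigma<\infty$. We write $x\preceq y$ if $x\le(J\kappa)^ay$ for an absolute constant $a$. Since $J\kappa\ge2$, this absorbs numerical factors. The rows of $C$ are denoted by $C_1,\dots,C_I$.

The goal is a lower bound on $\gamma$. We reveal the libraries in batches, and show that each batch sharply reduces the space of biases that remain hard to detect. The first step is deterministic.

\begin{proposition}\label{p:expand}
There is an absolute constant $c_1$ with the following property. Let $E,F\subset\R^J$ be subspaces with $\dim F=k$, and suppose that
\[
\dist(d\circ C_i,\,V+F)\le(J\kappa)^{-c_1}\|d\|\qquad\text{for all }d\in E,\ i\le I .
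\]
Then $\dim E\le1+(\sigma+2)k$.
\end{proposition}

\begin{proof}
Write $\delta^2=(J\kappa)^{-c_1}$. The exponents implicit in $\preceq$ below do not depend on $c_1$. Any quantity that is $\preceq\delta$ can therefore be made smaller than a prescribed power of $1/(J\kappa)$ by taking $c_1$ large.

\emph{Step 1: coordinates.} Choose a set $\cB$ of $I$ independent columns of $C$, and let $\cR$ be the remaining categories. Then $V$ is the kernel of $\pi(v)=v_{\cR}-Mv_{\cB}$ for an $\cR\times\cB$ matrix $M$. Up to sign, each minor of $M$ is a ratio of two minors of $C$. Hence $\|M\|\preceq1$, and every nonsingular square submatrix of $M$, including every nonzero entry, has an inverse of norm $\preceq1$.

In a matrix whose columns are a basis of $\pi(F)$, choose a square submatrix of full size with the largest absolute determinant. Let $K\subset\cR$ be its set of rows, so $|K|\le k$. By Cramer's rule there is a matrix $W$, with entries in $[-1,1]$, such that $y=Wy_K$ for all $y\in\pi(F)$. Put $Z=WM_K$, where $M_K$ consists of the rows of $M$ in $K$. The rank of $Z$ is at most $k$.

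Let $E_0=\{d\in E:d_K=0\}$, and let $\phi_j$ be the orthogonal projection onto $E_0$ of the $j$th coordinate vector. For $j\in\cB$, let $v^j\in V$ equal $1$ at $j$ and $0$ elsewhere on $\cB$. It is a combination of the rows of $C$ with coefficients of size $\preceq1$. So for a unit vector $d\in E_0$, the vector $y=\pi(d\circ v^j)$ is within distance $\preceq\delta^2$ of $\pi(F)$, and $\|y-Wy_K\|\preceq\delta^2$. Its entries are $y_i=M_{ij}(d_i-d_j)$, and $(Wy_K)_i=-Z_{ij}d_j$. Therefore
\begin{equation}\label{key}
\|M_{ij}\phi_i-(M_{ij}-Z_{ij})\phi_j\|\preceq\delta^2\qquad(i\in\cR,\ j\in\cB).
\end{equation}

\emph{Step 2: a graph.} Call a category $j$ \emph{active} if $\|\phi_j\|\ge\delta$. Join active $i\in\cR$ and $j\in\cB$ when $M_{ij}\ne0$. By (\ref{key}), the lines through $\phi_i$ and $\phi_j$ then form an angle $\preceq\delta$. Paths have fewer than $J$ edges, so the same is true of any two categories in one connected component.

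Let $L$ be a maximal set of active categories in $\cB$ whose columns in $M_K$ are linearly independent. Then $|L|\le k$. Every active column of $M_K$, and hence of $Z$, is a combination of the columns in $L$ with coefficients of size $\preceq1$.

Call a component \emph{free} if it is disjoint from $L$. At most $k$ components are not free. Let $(i,j)$ be an edge of a free component. For $l\in L$ we have $M_{il}=0$, so (\ref{key}) gives $|Z_{il}|\preceq\delta$. Hence $|Z_{ij}|\preceq\delta$, and (\ref{key}) now gives $\|\phi_i-\phi_j\|\preceq\delta$. This too extends to any two categories in a free component.

Let $T_1,\dots,T_t$ be the free components that contain a category with $\|\phi_j\|\ge1/J$. All their members have $\|\phi_j\|\ge1/(2J)$. We claim that $\dim E_0\le t+k$. Otherwise some unit vector $d\in E_0$ is orthogonal to one $\phi_j$ from each $T_a$ and one from each component that is not free. On these components $|d_j|=|\langle d,\phi_j\rangle|\preceq\delta$, by the bound on angles. Elsewhere $|d_j|\le\|\phi_j\|\le1/J$. Then $\|d\|^2\le1/J$, a contradiction. Thus
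\begin{equation}\label{dim}
\dim E\le\dim E_0+k\le t+2k .
\end{equation}

\emph{Step 3: a partition.} Let $T_0$ be the set of categories outside $T_1,\dots,T_t$.

Suppose that $a\ge1$, $i\in T_a\cap\cR$ and $M_{ij}\ne0$. By (\ref{key}), $1/(2J)\le\|\phi_i\|\preceq\|\phi_j\|+\delta^2$. So $j$ is active, and $j\in T_a$. This shows that $r(T_a)=|T_a\cap\cB|$.

Next let $i\in T_0\cap\cR$ and $j\in\cB\setminus T_0$. Either $M_{ij}=0$ or $i$ is inactive. In both cases (\ref{key}) and $\|\phi_j\|\ge1/(2J)$ give $|M_{ij}-Z_{ij}|\preceq\delta$. This submatrix of $M$ is thus within distance $\preceq\delta$ of a matrix of rank at most $k$. It cannot contain a nonsingular submatrix of order $k+1$, whose inverse would have norm $\preceq1$. Its rank is therefore at most $k$, and $r(T_0)\le|T_0\cap\cB|+k$.

The nonempty sets among $T_0,\dots,T_t$ form a partition $\cP$ with $e(\cP)\le k$. By the definition of $\sigma$, we have $t\le|\cP|\le1+\sigma k$. Together with (\ref{dim}), this completes the proof.
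\end{proof}

The next proof uses a quantitative form of an observation of \citet{Flanders1962}: in a linear space of matrices, every member maps the kernel of a member of maximal rank into the image of that member. We obtain it by averaging a resolvent, in the spirit of \citet{Wegner1981}.

\begin{proposition}\label{p:gap}
Let the $\theta_{si}$ be independent in $(0,1]$, with densities at most $1/\rho$. In either case of Proposition~\ref{p:upper}, with probability at least $0.9$,
\[
\gamma\ge(J\kappa)^{-c_2\ell}\rho^{\ell},
\]
where $c_2$ is an absolute constant.
\end{proposition}

\begin{proof}
\emph{Case (i).} Split the libraries into $\ell$ batches of size $q=\lceil(\sigma+2)J^{1/\ell}\rceil$. Note that $q\preceq1$. Let $\eta=(J\kappa)^{-c_3}\rho$, where the absolute constant $c_3$ is chosen below.

Fix a subspace $E\ni\one$ and one batch. Let $B:E\to\R^{qJ}$ be the restriction to $E$ of the part of $B_\Theta$ given by that batch. Let $E'\ni\one$ be the span of the eigenvectors of $B^TB$ with eigenvalues at most $\eta^2$. Let $F$ be the image under $B$ of the orthogonal complement of $E'$ in $E$. Then $k=\dim F\le\dim E-1$. We claim that, with probability at least $1-1/(10J)$,
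\begin{equation}\label{shrink}
\dim E'-1\le J^{-1/\ell}(\dim E-1).
\end{equation}

In fixed orthonormal bases, put
\[
H=\begin{pmatrix}0&B^T\\B&0\end{pmatrix},\qquad R=\eta\,(H-\sqrt{-1}\,\eta)^{-1}.
\]
These matrices have order $p\le(q+1)J$, and $\|R\|\le1$. The matrix $H$ is linear in the abundances. As functions of a single $\theta_{si}$, the real and imaginary parts of an entry of $R$ are rational of degree at most $2p$ and bounded by $1$. Each is constant or takes every value at most $2p$ times, so each has total variation at most $4p$.

Write $\partial_{si}$ for the derivative with respect to $\theta_{si}$. Conditioning on the other abundances and using the density bound, we see that $\|\partial_{si}R\|$ has expectation at most $8p^3/\rho$. By Markov's inequality, with probability at least $1-1/(10J)$,
\begin{equation}\label{res}
\sum_{s,i}\|\partial_{si}R\|\preceq1/\rho .
\end{equation}

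Let $P$ be the spectral projection of $H$ for $[-\eta,\eta]$. Its range is $E'\oplus F^\perp$. We have $P=AR=RA$, where $A=\eta^{-1}(H-\sqrt{-1}\,\eta)P$ has norm at most $\sqrt2$. Also $R(\partial_{si}H)R=-\eta\,\partial_{si}R$. Writing $P_U$ for the orthogonal projection onto $U$, we obtain
\begin{equation}\label{fl}
\|P_{F^\perp}(\partial_{si}B)P_{E'}\|\le\|P(\partial_{si}H)P\|\le2\eta\|\partial_{si}R\| .
\end{equation}

The vector $(\partial_{si}B)d$ equals $Q(d\circ C_i)$ in the position of library $s$, and is zero elsewhere. Define $\mathcal T:(E')^I\to\R^J$ by
\[
\mathcal T(d^1,\dots,d^I)=\sum_iQ(d^i\circ C_i),
\]
and let $\mathcal T_q$ be the direct sum of $q$ copies of $\mathcal T$. By (\ref{res}) and (\ref{fl}), $\|P_{F^\perp}\mathcal T_q\|\preceq\eta/\rho$. Choose $c_3$ so that this norm is at most $(J\kappa)^{-c_1}$. Then $\mathcal T_q$ has at most $k$ singular values above $(J\kappa)^{-c_1}$, so $\mathcal T$ has at most $k/q$. Apply Proposition~\ref{p:expand} to $E'$ and the span of the corresponding left singular vectors of $\mathcal T$. It gives $\dim E'-1\le(\sigma+2)k/q$, which proves (\ref{shrink}).

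Start from $E^{(0)}=\R^J$, and use batch $h$ to pass from $E^{(h-1)}$ to $E^{(h)}$ in this way. Batch $h$ is independent of $E^{(h-1)}$, and $\ell\le J$. So with probability at least $0.9$, (\ref{shrink}) holds at every step. Then $\dim E^{(\ell)}-1\le(J-1)/J$, which means that $E^{(\ell)}=\R\one$.

For any $d$, put $\Delta_h=\dist(d,E^{(h)})$, so that $\Delta_0=0$. Applying batch $h$ to the projection of $d$ onto $E^{(h-1)}$ gives
\[
\Delta_h\le\Delta_{h-1}+\eta^{-1}\big(\|B_\Theta d\|+\|B_\Theta\|\Delta_{h-1}\big).
\]
By induction, $\Delta_\ell\le\{(2+\|B_\Theta\|)/\eta\}^\ell\|B_\Theta d\|$. Since $\|B_\Theta\|\preceq1$, the bound on $\gamma$ follows.

\emph{Case (ii).} A nonzero integer polynomial $g(\Theta)$ of degree at most $k$ satisfies
\begin{equation}\label{ball}
P(|g(\Theta)|<t^k)\le2kt/\rho\qquad(0<t\le1).
\end{equation}
To see this, use induction on the number of variables. If $g$ has degree $k'$ in the last variable, factor it over $\mathbb C$ into its leading coefficient and $k'$ monic linear factors. The leading coefficient is a nonzero integer polynomial of degree at most $k-k'$. Given the other variables, each linear factor has modulus below $t$ with probability at most $2t/\rho$.

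With $\cB$ and $\pi$ as above, put $\tilde Bd=(\det(C_{\cB})\,\pi(d\circ v_s))_s$, where $C_{\cB}$ consists of the columns in $\cB$. The entries of $\tilde B$ are integer linear forms in $\Theta$. It has the same kernel as $B_\Theta$, and $\|\tilde Bd\|\preceq\|B_\Theta d\|\preceq\|d\|$. By the proof of Proposition~\ref{p:ident}, some minor of $\tilde B$ of order $J-1$ is a nonzero polynomial. By (\ref{ball}), with probability at least $0.9$ this minor has modulus at least $(\rho/(20J))^{J-1}$. The $(J-1)$st singular value of $\tilde B$ is at least this number divided by $\|\tilde B\|^{J-2}$, which gives the bound on $\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
In both cases $S\preceq1$, and all $\mu_{sj}\preceq1$. The statistic $X=\sum_{s,j}(n_{sj}-N\mu_{sj})^2/(N\mu_{sj})$ has mean $SJ$. So with probability at least $0.8$, both $X\le10SJ$ and the bound of Proposition~\ref{p:gap} hold. We work on this event.

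By (\ref{dev}), $\Psi(\hat\Theta,\hat b)\le\Psi(\Theta,b)\le X+\lambda J$. Put $\zeta=\|\sqrt{\hat\mu}-\sqrt\mu\|$, with square roots taken entrywise. Using (\ref{dev}) again,
\[
N\zeta^2\le2(X+\lambda J)+2X\preceq1+\lambda .
\]
If $\lambda=1$, then $\zeta\preceq N^{-1/2}$. If $\lambda=(\max n_{sj})^{1/2}$, then $\lambda\le\max(N\mu_{sj})^{1/2}+X^{1/2}\preceq N^{1/2}$, so $\zeta\preceq N^{-1/4}$. At the stated depths, both choices give $\zeta\preceq N_0^{-1/2}$. For $c_0$ large we then have $\zeta\le1$, and hence $\|\hat\mu-\mu\|\preceq\zeta$.

Let $d=e^{b-\hat b}$ and $\hat v_s=C^T\hat\theta_s$. Then
\[
d\circ v_s-\hat v_s=e^{-\hat b}\circ(\mu_s-\hat\mu_s).
\]
Since $\hat v_s\in V$ and $\hat b\ge0$, this gives $\|B_\Theta d\|\preceq\zeta$, so $\dist(d,\R\one)\preceq\zeta/\gamma$. Both $b$ and $\hat b$ have minimum $0$, so some entry of $d$ is at most $1$ and some entry is at least $1$. Therefore $\max_j|d_j-1|\preceq\zeta/\gamma$, and $\|\hat v_s-v_s\|\preceq\zeta+\zeta/\gamma$.

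Finally, the inverse of $C_{\cB}$ has norm $\preceq1$, so
\[
\max_{s,i}|\hat\theta_{si}-\theta_{si}|\preceq N_0^{-1/2}(J\kappa)^{c_2\ell}\rho^{-\ell}=(J\kappa)^{(c_2-c_0/2)\ell}.
\]
The error is at most $1/10$ when $c_0$ is a sufficiently large absolute constant.
\end{proof}

\end{document}
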